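# Computational Sufficiency for Solar Penalties by a Single Reflection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vu (2018b) showed that penalized least squares is computationally minimal among estimators that share a generalized lasso penalty, or more generally a solar penalty, and whose generators are invariant under the associated reflection group. The original proof combines Fenchel duality, group majorization, and the convergence of coordinate descent. We give a short proof that uses none of these. Its one idea is to compare the minimum norm element of a sublevel set with its mirror image. The argument covers infinite groups, hard constraints, and generators that are neither smooth nor strictly convex. It also removes the strong duality assumption, corrects the formula for recovering solutions when they are not unique, and yields the existence of group minimal elements as a corollary.

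## 1. Introduction

Suppose that a penalized least squares fit has been computed and the data have been discarded.

> Why should that fit be enough to solve the same penalized problem under a different loss?

Vu (2018b) traced the answer to reflection symmetry. The purpose of this paper is to get from the symmetry to the conclusion in as few steps as possible.

### 1.1 Motivation

Given data $x\in\mathbb R^n$ on a graph with edge set $\mathcal E$, consider the fused lasso problem

$$
\min_\theta\ \phi(\theta)-\langle x,\theta\rangle+\lambda\sum_{\{i,j\}\in\mathcal E}|\theta_i-\theta_j|.
$$

Let $u$ be its solution in the least squares case, $\phi=\frac12\|\cdot\|^2$. In the logistic case, $\phi(\theta)=\sum_i\log(1+e^{\theta_i})$, the solution is $\theta_i=\log\{u_i/(1-u_i)\}$ whenever one exists. In other words, we may replace $x$ by $u$ and drop the penalty.

Reductions of this kind were found by Barlow and Brunk (1972) for isotonic regression and by Dümbgen and Kovac (2009) for the fused lasso on a chain. The main theorem of Vu (2018b, Theorem 6.1) extends them to all solar penalties and all closed convex $\phi$ with the matching symmetries.

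### 1.2 What makes the proof short

Vu's proof has three stages.

1. Coordinate descent is run on a dual problem. The convergence theorem of Tseng (2001) and the geometry of the updates show that $u$ is least in a group majorization order.
2. A characterization of that order (Giovagnoli and Wynn, 1985) shows that $u$ solves the Fenchel dual for every invariant $\phi$.
3. Strong duality, which is assumed, leads back to the primal problem.

We instead compare two objectives directly: the penalized one with data $x$, and the unpenalized one with data $u$. The first is everywhere at least as large as the second. One reflection for each term of the penalty shows that they agree at the minimum norm element of every sublevel set of the second. The theorem follows at once. The only outside facts needed are the projection theorem for closed convex sets and the closedness of a linear image of a polyhedron.

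Section 2 collects definitions, and Section 3 proves the comparison. Section 4 deduces the main theorem and relates the argument to earlier work. Section 5 discusses two by-products.

## 2. Preliminaries

The terminology is that of Vu (2018a,b). Throughout, $\mathcal X$ is a finite-dimensional Euclidean space, and $\Gamma_0(\mathcal X)$ is the set of proper, lower semicontinuous, convex functions $\mathcal X\to\mathbb R\cup\{+\infty\}$.

### 2.1 Computational sufficiency

**Definition 2.1.** Let $\mathcal M$ be a collection of set-valued maps on $\mathcal X$. A map $R$ on $\mathcal X$ is *computationally sufficient* for $\mathcal M$ if each $T\in\mathcal M$ admits a set-valued map $f(T,\cdot)$ such that, for all $x$,

$$
f(T,R(x))\subseteq T(x),\qquad\text{and}\qquad f(T,R(x))\ne\emptyset\ \text{ if }\ T(x)\neq\emptyset .
$$

It is *computationally minimal* if, in addition, it is a function of every computationally sufficient map.

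**Definition 2.2.** Let $C\subseteq\mathcal X$ be nonempty, closed and convex, with support function $h_C(\theta)=\sup_{c\in C}\langle c,\theta\rangle$. The *expofam-type estimator* with *generator* $\phi\in\Gamma_0(\mathcal X)$ and penalty $h_C$ is

$$
T(x)=\operatorname*{arg\,min}_\theta\ \phi(\theta)-\langle x,\theta\rangle+h_C(\theta).
$$

### 2.2 Solar penalties and their reflections

**Definition 2.3.** The penalty $h_C$ is *solar*, with base $B=(r_1,\dots,r_m)$, if the $r_j$ are unit vectors and

$$
C=\Big\{\sum_{j=1}^m t_jr_j \;\Big|\; t_j\in I_j\Big\}
$$

for some nonempty closed intervals $I_j\subseteq\mathbb R$, bounded or not.

Such a set is closed and convex, because a linear image of a polyhedron is a polyhedron (Rockafellar, 1970, Theorem 19.3). Bounded symmetric intervals give the generalized lasso penalties $\lambda\|D\theta\|_1$. Half-lines give constraints such as isotonicity.

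For a unit vector $r$, let $S_r\theta=\theta-2\langle r,\theta\rangle r$ be the reflection along $r$. We write $\mathcal G(B)$ for the smallest closed group of orthogonal maps containing $S_{r_1},\dots,S_{r_m}$. A function $\phi$ is *$\mathcal G(B)$-invariant* if $\phi\circ g=\phi$ for all $g\in\mathcal G(B)$.

### 2.3 The least squares fit

The projection theorem says that a nonempty closed convex set $K$ has exactly one element $p$ of minimum norm, and that $\langle y-p,p\rangle\ge0$ for all $y\in K$. Let $u=U(x)$ be the minimum norm element of $x-C$, and put $z=x-u\in C$. Taking $y=x-c$ gives

$$
\langle c-z,u\rangle\le0\qquad\text{for all }c\in C. \tag{2.1}
$$

Hence $h_C(u)=\langle z,u\rangle$, and the inequality

$$
\tfrac12\|x-\theta\|^2+h_C(\theta)\ \ge\ \tfrac12\|x-\theta\|^2+\langle z,\theta\rangle
$$

is an equality at $\theta=u$. Since $u=x-z$ is the unique minimizer of the right side, it is also the unique minimizer of the left. So $U$ is the penalized least squares estimator, that is, the expofam-type estimator with generator $\frac12\|\cdot\|^2$. This is a standard case of the decomposition of Moreau (1965).

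## 3. Reflecting a minimum norm element

Fix a solar penalty $h_C$ with base $B$, a $\mathcal G(B)$-invariant generator $\phi\in\Gamma_0(\mathcal X)$, and $x\in\mathcal X$. With $u$ and $z$ as above, define

$$
J(\theta)=\phi(\theta)-\langle x,\theta\rangle+h_C(\theta),
\qquad
F(\theta)=\phi(\theta)-\langle u,\theta\rangle .
$$

Since $x=u+z$ and $z\in C$,

$$
J(\theta)=F(\theta)+\sup_{c\in C}\langle c-z,\theta\rangle\ \ge\ F(\theta). \tag{3.1}
$$

**Theorem 3.1.** *The objectives $J$ and $F$ are related as follows.*

*(a) $\inf J=\inf F$.*

*(b) Every minimizer of $J$ minimizes $F$.*

*(c) If $F$ has a minimizer, then its minimum norm minimizer also minimizes $J$.*

To prove this we need enough points at which (3.1) is an equality. The next lemma supplies one in every sublevel set of $F$. When $S_r$ is a transposition, the computation in (3.2) is the exchange step behind the rearrangement inequality (Hardy, Littlewood and Pólya, 1952, Chapter X).

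**Lemma 3.2.** *Let $\alpha\in\mathbb R$, and suppose that the closed convex set $L=\{\theta\mid F(\theta)\le\alpha\}$ is nonempty. Then its minimum norm element $p$ satisfies $J(p)=F(p)$.*

*Proof of Lemma 3.2.* Let $r\in B$. If $\langle r,p\rangle\neq0$, then $S_rp$ differs from $p$ and has the same norm, so it lies outside $L$. Because $\phi(S_rp)=\phi(p)<\infty$, this gives

$$
0<F(S_rp)-F(p)=2\langle r,p\rangle\langle r,u\rangle . \tag{3.2}
$$

Therefore, whether or not $\langle r,p\rangle$ vanishes,

$$
\langle r,p\rangle\ \text{ is a nonnegative multiple of }\ \langle r,u\rangle . \tag{3.3}
$$

Write $z=\sum_ja_jr_j$ with $a_j\in I_j$, and take any $c=\sum_jt_jr_j$ with $t_j\in I_j$. For each $j$, the point $z+(t_j-a_j)r_j$ lies in $C$, so (2.1) gives $(t_j-a_j)\langle r_j,u\rangle\le0$. By (3.3), also $(t_j-a_j)\langle r_j,p\rangle\le0$. Summing over $j$ yields $\langle c-z,p\rangle\le0$. So the supremum in (3.1) is zero at $p$. ∎

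*Proof of Theorem 3.1.* For every real $\alpha>\inf F$, the lemma provides a point $p$ with $J(p)\le\alpha$. Together with $F\le J$, this proves (a). If $\theta$ minimizes $J$, then $F(\theta)\le J(\theta)=\inf F$, which proves (b). For (c), note that $\min F$ is finite because $\phi$ is proper, and apply the lemma with $\alpha=\min F$. ∎

## 4. Consequences

We can now prove Theorem 6.1 of Vu (2018b), with its strong duality hypothesis omitted.

**Theorem 4.1.** *Let $h_C$ be a solar penalty with base $B$. Let $\mathcal M$ be any collection of expofam-type estimators with penalty $h_C$ and $\mathcal G(B)$-invariant generators in $\Gamma_0(\mathcal X)$. Then the penalized least squares estimator $U$ is computationally sufficient for $\mathcal M$. When $U\in\mathcal M$, as in Vu's statement, it is computationally minimal.*

*Proof.* For $T\in\mathcal M$ with generator $\phi$, let $f(T,u)$ consist of the minimum norm element of

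$$
\operatorname*{arg\,min}_\theta\ \phi(\theta)-\langle u,\theta\rangle ,
$$

and let it be empty if this set is empty. Theorem 3.1(c) gives $f(T,U(x))\subseteq T(x)$. Theorem 3.1(b) shows that $f(T,U(x))$ is nonempty whenever $T(x)$ is. Thus $U$ is sufficient.

Now suppose that $U\in\mathcal M$ and that $R$ is sufficient. Then $R(x)$ determines a nonempty subset of the singleton $\{U(x)\}$, so $U$ is a function of $R$. ∎

This completes the proof of the main theorem. The rest of the section revisits the intermediate results of the original proof in the light of Theorem 3.1.

### 4.1 Group minimal elements

The central step of the original proof (Vu, 2018b, Theorem 5.1) corresponds to one particular choice of generator.

**Corollary 4.2.** *For every $y\in x-C$, the point $U(x)$ lies in the closed convex hull $K$ of the orbit $\mathcal G(B)\cdot y$. That is, $U(x)$ is $\mathcal G(B)$-minimal in $x-C$.*

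*Proof.* Take $\phi=h_K$, which is finite, convex and invariant. Since $y\in K$ and $x-y\in C$,

$$
J(\theta)\ge\langle y,\theta\rangle-\langle x,\theta\rangle+\langle x-y,\theta\rangle=0 .
$$

Theorem 3.1(a) then gives $F\ge0$, which says that $\langle u,\theta\rangle\le h_K(\theta)$ for all $\theta$. No hyperplane strictly separates $u$ from $K$, so $u\in K$. ∎

### 4.2 Strong duality

Let $\phi^*(y)=\sup_\theta\{\langle y,\theta\rangle-\phi(\theta)\}$. For $y\in x-C$ we have $J(\theta)\ge\phi(\theta)-\langle y,\theta\rangle$, and so $\inf J\ge-\phi^*(y)$. Theorem 3.1(a) says that equality holds at $y=u$. Thus

$$
\inf J=-\phi^*(u)=\max_{y\in x-C}\,-\phi^*(y),
$$

where the common value may be $-\infty$. Strong duality is therefore automatic for solar penalties and invariant generators.

### 4.3 Recovering the solutions

By (3.1) and Theorem 3.1(a), the full solution set is

$$
T(x)=\{\theta\in\operatorname{arg\,min}F\mid h_C(\theta)=\langle x-u,\theta\rangle\}.
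$$

If $F$ has at most one minimizer, for instance if $\phi$ is strictly convex, then parts (b) and (c) give $T(x)=\operatorname{arg\,min}F$. Equation (3.2) of Vu (2018b) asserts this last equality without a uniqueness condition. In that generality it can fail.

**Example 4.3.** Let $\mathcal X=\mathbb R$, $C=[-1,1]$ and $\phi=0$, so that $J(\theta)=|\theta|-x\theta$. For both $x=0$ and $x=1$ we have $U(x)=0$ and $\operatorname{arg\,min}F=\mathbb R$. However, $T(0)=\{0\}$ and $T(1)=[0,\infty)$.

So $U(x)$ need not determine all of $T(x)$, and an arbitrary minimizer of $F$ need not be a solution. The statement of the main theorem is unaffected, since Definition 2.1 asks only for some solution. Theorem 3.1 shows that the one of minimum norm can always be recovered.

### 4.4 Comparison with earlier arguments

**Sign preservation.** The closest precedents verify optimality conditions by showing that a transformation preserves the signs on which the penalty's subdifferential depends. Yu (2013) uses a subdifferential inclusion of this kind to factor the proximal map of a sum. One of his cases pairs a permutation invariant function with a submodular penalty such as total variation. For the fused lasso, this gives the reduction when the generator is strongly convex. Sadhanala et al. (2022, proof of Theorem 2) use preservation of signs of differences for separable exponential family losses.

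For finite reflection groups, the weak inequality $\langle r,\theta\rangle\langle r,u\rangle\ge0$ for $u\in\partial\phi(\theta)$ appears in Eberhard and Roshchina (2014, proof of Lemma 4), who build on work of A. S. Lewis.

The second half of the proof of Lemma 3.2 is this familiar sign argument. The weak inequality, however, falls short of Theorem 4.1 in two ways. It says nothing when $\langle r,u\rangle=0$, which is the very case the penalty is designed to produce. It also presupposes that $F$ has a minimizer. What we add is the use of minimum norm elements of arbitrary sublevel sets. Minimality of the norm makes (3.2) strict, which settles the first difficulty, and the freedom to choose the level settles the second.

**Least majorized elements.** For permutation groups, results like Corollary 4.2 go back to the work of Veinott (1971) on network flows. Kirisits, Scherzer and Setterqvist (2019) treat total variation on graphs, and Schoot Uiterkamp (2025) treats submodular and bisubmodular polyhedra. These results concern permutations and sign changes. For an arbitrary base, the only earlier proof we know is Vu's.

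## 5. Discussion

The proof uses no property of $\mathcal G(B)$ except that it contains the reflections $S_{r_j}$. This is why infinite groups, such as the one for trend filtering, need no separate treatment. We close with two further uses of (3.3).

**Change points.** The minimum norm element of $T(x)$ satisfies (3.3). For the fused lasso on any graph, it can therefore jump only across edges where the least squares fit jumps, and only in the same direction. No smoothness of the generator is needed.

**Grouped penalties.** Vu (2018b, Section 7) asks about adding norm balls to $C$, as in the group lasso, and suggests using block coordinate descent. The present argument gives the following extension, proved in Appendix A.

**Proposition 5.1.** *Let $C=C_0+C_1+\dots+C_k$, where $h_{C_0}$ is solar with base $B$ and each $C_i$, $i\ge1$, is a nonempty compact convex subset of a subspace $V_i$. The conclusions of Theorems 3.1 and 4.1 hold for generators that are invariant under $S_r$ for all $r\in B$ and all unit vectors $r\in V_1\cup\dots\cup V_k$.*

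When the subspaces overlap, this is a strong invariance requirement. We do not claim that it is the weakest possible for a given penalty.

## Appendix A. Additional proofs

### A.1 Proof of Proposition 5.1

The set $C$ is convex, and it is closed because it is the sum of a closed set and a compact set. Hence Section 2.3 and (3.1) still apply, and only Lemma 3.2 needs to be checked. The first half of its proof gives (3.3) for every $r$ named in the proposition.

Write $z=\sum_i z_i$ with $z_i\in C_i$, and take any $c_i\in C_i$. Applying (2.1) to $z+c_i-z_i\in C$ gives $\langle c_i-z_i,u\rangle\le0$. For $i=0$, the second half of the proof of Lemma 3.2, applied to $C_0$ and $z_0$, gives $\langle c_0-z_0,p\rangle\le0$.

For $i\ge1$, let $P$ be the orthogonal projection onto $V_i$. By (3.3), every vector of $V_i$ orthogonal to $Pu$ is orthogonal to $Pp$. So $Pp=\gamma Pu$ for some scalar $\gamma$. If $Pu=0$ we may take $\gamma=0$. Otherwise (3.3) with $r=Pu/\|Pu\|$ shows that $\gamma\ge0$. Since $c_i-z_i\in V_i$,

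$$
\langle c_i-z_i,p\rangle=\gamma\langle c_i-z_i,u\rangle\le0 .
$$

Summing over $i$ shows that the supremum in (3.1) is zero at $p$. ∎
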